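# Annealed Gaussian Mixtures at Degenerate Modes: Limit Weights and the Sharp Number of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational annealing searches for the global modes of an objective on $\mathbb R^d$ by fitting a Gaussian mixture to a Gibbs measure whose temperature $\omega$ tends to zero. The method rests on a limit theorem for the Gibbs measure at non-degenerate modes. We prove a limit theorem for the optimal mixture itself, at modes of any finite order $N$. With a fixed number $K$ of components, the limits are Dirac mixtures whose weights solve a finite allocation problem, and they can differ from the Gibbs limit. The Gibbs limit is recovered, with vanishing Kullback–Leibler divergence, as soon as $K\omega^{\kappa_*}\to\infty$, where $\kappa_*=(d-1)(1/4-1/N)_+$. This threshold is sharp for even $N$. Below it, the globally optimal mixture can abandon a mode that carries almost all the Gibbs mass.

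## 1 Introduction

Let $\ell:\mathbb R^d\to\mathbb R$ have finitely many global modes $\xi_1^*,\dots,\xi_I^*$. To find them simultaneously, Le Minh et al. (2025) propose to let $\omega\to0$ in the problem

$$\max_{q\in\mathcal Q_K}\ \mathcal L_\omega(q),\qquad \mathcal L_\omega(q)=\mathbb E_q[\ell]+\omega\mathcal H(q).\tag{P1}$$

Here $\mathcal H$ is the entropy and $\mathcal Q_K$ is the set of mixtures of at most $K$ Gaussian densities. Without the constraint $q\in\mathcal Q_K$, the maximizer is the Gibbs measure $g_\omega\propto e^{\ell/\omega}$. Their main result (Theorem 2.2) states that, if $\ell$ is $C^2$ and every $H_i=-\nabla^2\ell(\xi_i^*)$ is positive definite, then

$$g_\omega\rightharpoonup\sum_{i=1}^I\tilde c_i\,\delta_{\xi_i^*},\qquad \tilde c_i\propto(\det H_i)^{-1/2}.\tag{1}$$

They leave open the limit of the solutions of (P1) (their Section 4.1) and the case of degenerate modes (their Appendix D).

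For the Gibbs measure, degenerate modes are well understood. The limit (1) goes back to Hwang (1980). Athreya and Hwang (2010) and Bras (2022) treat modes that have a limit shape under an anisotropic rescaling. Resolution of singularities covers analytic objectives (Arnold et al., 1988; Watanabe, 2009), and Larsson (2026) describes the resulting limit measure in detail.

For Gaussian mixtures, the limit theorems that we know all assume non-degeneracy. Lu et al. (2017) treat $C^4$ objectives with $K=1$, and with $K=I$ under constraints on the weights and means. Le Minh et al. (2026, Theorem 2.1) treat $C^3$ objectives on a compact set, with a fixed number $K\ge I$ of truncated Gaussians. In both works the Gibbs measure is asymptotically Gaussian near each mode.

At a degenerate mode, the Gibbs measure may instead lie along a thin curved valley, which no Gaussian follows. Work on variational inference in singular models (Bhattacharya et al., 2020; Wei and Lau, 2023) concerns the coefficient of $\log(1/\omega)$ in the free energy. Limit weights are a finer quantity, since they depend on the free energy up to $o(1)$.

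**Contributions.** We address the two open questions together, for modes of any finite order $N$ and with no constraint on weights, means or covariances.

1. *Fixed number of components.* We show that each mode has an exponent $\gamma_i$ and constants $a_i(k)$ that play the role of $(\det H_i)^{-1/2}$. They determine all limits of solutions of (P1).
2. *Sharp threshold.* The Gibbs weights are recovered when $K\omega^{\kappa_*}\to\infty$, and can be lost when $K\omega^{\kappa_*}\to0$.
3. *Intermediate regime.* For $K=\omega^{-\kappa+o(1)}$ and all but countably many $\kappa>0$, we find the limit of the optimal Kullback–Leibler divergence. When it is finite, we also find the limit weights.

Several ideas are borrowed. Katz and Rogers (2018), working on Kakeya sets, select tubes semialgebraically and exploit a Jacobian that is polynomial in the displacement. We adapt their argument to ellipsoids. The fourth-root scale in Lemma E.1 is that of Fefferman and Phong (1978). Berenfeld et al. (2022) use location-dependent covariances to approximate densities near a manifold. Discretizing a continuous mixture by sampling is a classical device; see Li and Barron (1999) for related bounds.

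**Outline.** Section 2 gives the assumptions and recalls the Gibbs limit. Section 3 states the main theorem, and Section 4 covers the intermediate regime. The proofs are in Appendices A–F.

## 2 Variational annealing with degenerate modes

We normalize $\max\ell=0$ and write $f=-\ell$. The following assumption is in force throughout.

**Assumption 2.1.** The function $f$ is continuous and vanishes exactly at $\xi_1^*,\dots,\xi_I^*$. Moreover, for some constants $c,C>0$:

- $\int e^{-f}<\infty$, $f$ is bounded away from $0$ outside every neighborhood of the modes, and $f(\xi)\le Ce^{C|\xi|^2}$.
- Each mode has *order at most $N$*: for some integer $n\in[2,N]$, $f$ is $C^n$ near $\xi_i^*$ and $f(\xi_i^*+x)\ge c|x|^n$ for small $x$.

For $N=2$, the second condition is the non-degeneracy required in (1). By the Łojasiewicz inequality, it holds for some $N$ whenever $\ell$ is analytic near its modes. The separation from $0$ is also used, implicitly, in the proof of (1). The growth bound only serves to control Gaussian expectations.

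A *model* of the $i$-th mode is a polynomial $P_i$ such that

$$\lim_{x\to0}\frac{f(\xi_i^*+x)}{P_i(x)}=1,\qquad P_i(x)\ge c\min(|x|^N,|x|^2)\ \text{ on }\mathbb R^d.\tag{2}$$

The Taylor polynomial of degree $n$ plus a large multiple of $|x|^{2n}$ is a model. We fix one model per mode. Each model itself satisfies Assumption 2.1, with a single mode at $0$.

Set $Z^f(\omega)=\int e^{-f/\omega}$ and

$$W^f_\omega(q)=e^{\mathcal L_\omega(q)/\omega}=Z^f(\omega)\,e^{-\mathrm{KL}(q\|g_\omega)},\qquad Z_K^f(\omega)=\sup_{q\in\mathcal Q_K}W_\omega^f(q),\qquad Z^f_0=0.\tag{3}$$

We use the same notation with a model $P$ in place of $f$, and write $g^P_\omega$ for its Gibbs measure. A family $q_\omega\in\mathcal Q_K$, where $K$ may depend on $\omega$, is *asymptotically optimal* if $W_\omega^f(q_\omega)\sim Z_K^f(\omega)$. Equivalently, it solves (P1) up to $o(\omega)$. Exact solutions are a special case.

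Resolution of singularities (Arnold et al., 1988; Watanabe, 2009; Larsson, 2026, Theorem 3.1) provides $b_i>0$, a rational $\lambda_i>0$ and an integer $m_i\ge1$ such that

$$Z^{P_i}(\omega)\sim b_i\,\omega^{\lambda_i}\log^{m_i-1}(1/\omega).\tag{4}$$

The following extension of (1) is a routine consequence, and we do not claim it as new.

**Proposition 2.2.** *We have $Z^f\sim\sum_iZ^{P_i}$ and $g_\omega\rightharpoonup g_0:=\sum_i\tilde c_i\delta_{\xi_i^*}$, where $\tilde c_i=\lim_{\omega\to0}Z^{P_i}/\sum_jZ^{P_j}$.*

## 3 Annealed Gaussian mixtures

### 3.1 Behavior at a single mode

Let $G$ be a standard Gaussian vector, and let $\mathcal N_{x,A}$ be the law of $x+AG$. For a model $P$, define

$$E^P(x,A)=\mathbb E\,P(x+AG),\qquad V^P(t)=\max\{|\det A|:\ E^P(x,A)\le t\text{ for some }x\}.$$

**Proposition 3.1.** *For each mode, $V^{P_i}(t)\sim v_it^{\gamma_i}$ as $t\to0$, for some $v_i>0$ and some rational $\gamma_i>0$. For every $k\ge1$, the limit*

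$$a_i(k)=\lim_{\omega\to0}\omega^{-\gamma_i}Z^{P_i}_k(\omega)$$

*exists and satisfies $a_i(1)\le a_i(k)\le k\,a_i(1)$. Moreover, $a_i(1)=(2\pi e)^{d/2}(\gamma_i/e)^{\gamma_i}v_i$.*

Unlike (4), this formula never has a logarithmic factor. The main difficulty is the existence of the limit for $k\ge2$. The entropy of a mixture has no closed form, and its components may live at different scales. The proof is in Appendix C.

### 3.2 The limit theorem

Let $\gamma=\min_i\gamma_i$. Put $\bar a_i(k)=a_i(k)$ if $\gamma_i=\gamma$ and $k\ge1$, and $\bar a_i(k)=0$ otherwise. Consider the allocation problem

$$a_K^*=\max\Big\{\sum_{i=1}^I\bar a_i(k_i):\ k_i\in\{0,1,2,\dots\},\ \sum_{i=1}^Ik_i\le K\Big\}.\tag{P2}$$

**Theorem 3.2 (Annealed Gaussian mixtures).** *Let $q_\omega\in\mathcal Q_K$ be asymptotically optimal, and set*

$$\kappa_*=(d-1)\Big(\frac14-\frac1N\Big)_+.$$

*(i) Suppose that $K$ is constant. Then $Z_K^f(\omega)\sim a_K^*\,\omega^\gamma$. Every sequence $\omega\to0$ has a subsequence along which*

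$$q_\omega\rightharpoonup\sum_{i=1}^I\frac{\bar a_i(k_i)}{a_K^*}\,\delta_{\xi_i^*}\tag{5}$$

*for some solution $(k_i)$ of (P2). Conversely, each of these measures is the limit of an asymptotically optimal family. In particular, $q_\omega$ converges if (P2) has a unique solution.*

*(ii) Suppose that $K\omega^{\kappa_*}\to\infty$. Then $\mathrm{KL}(q_\omega\|g_\omega)\to0$ and $q_\omega\rightharpoonup g_0$.*

*(iii) For all $d\ge2$, even $N\ge6$ and $\epsilon>0$, there is a real-analytic objective with two modes, satisfying Assumption 2.1, such that $\tilde c_1\ge1-\epsilon$ but $q_\omega\rightharpoonup\delta_{\xi_2^*}$ whenever $K\omega^{\kappa_*}\to0$.*

Part (i) is proved in Appendix C, and parts (ii) and (iii) in Appendix E. It follows that, for $d\ge2$, $K\ge\omega^{-(d-1)/4}$ components suffice for modes of every finite order, and that no smaller exponent has this property.

**Interpretation of the weights.** Suppose that $P_i(t^{\alpha_1}x_1,\dots,t^{\alpha_d}x_d)=tP_i(x)$ for all $t>0$. A linear change of variables gives $\gamma_i=\lambda_i=\sum_j\alpha_j$ and

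$$a_i(k)=b_i\exp\Big(-\inf_{q\in\mathcal Q_k}\mathrm{KL}(q\|g_1^{P_i})\Big).$$

The Gibbs constant $b_i$ is thus discounted by the error of the best $k$-component fit.

In general, even the exponents differ. The planar modes $(x_2-x_1^2)^2+x_1^8$ and $x_2^2+x_1^8$ have equal partition functions, with $\lambda_i=5/8$. Their exponents $\gamma_i$ are $3/4$ and $5/8$ (Appendix E). If these are the only modes, $g_0$ gives each weight $1/2$, while the optimal mixture keeps only the second for every fixed $K$.

### 3.3 Special case of non-degenerate modes

**Corollary 3.3.** *Let $K$ be constant and let $q_\omega=\sum_k\pi_k\,\mathcal N(\mu_k,\Sigma_k)$ be asymptotically optimal.*

*(a) $\mathrm{KL}(q_\omega\|g_\omega)\to0$ if and only if $K\ge I$ and all modes are non-degenerate.*

*(b) Suppose that all modes are non-degenerate and $K\le I$. Along subsequences, there are distinct modes $i_1,\dots,i_K$, carrying the $K$ largest weights $\tilde c_i$, such that*

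$$\pi_k\to\frac{\tilde c_{i_k}}{\sum_l\tilde c_{i_l}},\qquad\frac{\mu_k-\xi^*_{i_k}}{\sqrt\omega}\to0,\qquad\frac{\Sigma_k}{\omega}\to H_{i_k}^{-1}.$$

For $K=I$, part (b) is the conjecture of Le Minh et al. (2025). Versions of it, and of the "if" part of (a), are due to Lu et al. (2017) and Le Minh et al. (2026) under more smoothness. The "only if" part shows that their non-degeneracy assumption is necessary. It also shows that $K\to\infty$ cannot be dropped from Theorem 3.2(ii) when $\kappa_*=0$.

## 4 Intermediate number of components

Between the two regimes of Theorem 3.2, a mixture can only represent the part of the Gibbs measure where large Gaussians fit. This part is described by the compact sets

$$U^P(t,s)=\{x:\ E^P(x,A)\le t\text{ and }|\det A|\ge s\text{ for some }A\}.$$

For $\kappa>0$, let

$$\phi_i(\kappa)=\lim_{R\to\infty}\liminf_{\omega\to0}\,g_\omega^{P_i}\big(U^{P_i}(R\omega,\omega^{\lambda_i+\kappa})\big),\qquad\phi(\kappa)=\sum_i\tilde c_i\,\phi_i(\kappa).$$

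Each $\phi_i$ is non-decreasing, so it has at most countably many discontinuities.

**Theorem 4.1.** *Let $\kappa>0$ be a continuity point of every $\phi_i$. Let $K=\omega^{-\kappa+o(1)}$ and let $q_\omega\in\mathcal Q_K$ be asymptotically optimal. Then $\mathrm{KL}(q_\omega\|g_\omega)\to-\log\phi(\kappa)\in[0,\infty]$. If $\phi(\kappa)>0$, then*

$$q_\omega\rightharpoonup\sum_{i=1}^I\frac{\tilde c_i\,\phi_i(\kappa)}{\phi(\kappa)}\,\delta_{\xi_i^*}.$$

The weights depend only on the largest single Gaussian that fits at each point. No information on how Gaussians overlap is needed. The proof is in Appendix F.

## 5 Conclusion

We have extended the annealing theorem from the Gibbs measure at non-degenerate modes to the optimal Gaussian mixture at modes of any finite order. In this setting, the weight of a global mode can vanish at the exact optimum of (P1), even though its Gibbs weight does not. A slower annealing schedule cannot prevent this, but enough components can.

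Our results concern global optima and say nothing about the dynamics of natural-gradient algorithms. We also leave open the general form of the limit weights when $K\to\infty$ and the optimal divergence is unbounded.

## References

Arnold, V. I., Gusein-Zade, S. M. and Varchenko, A. N. (1988). *Singularities of Differentiable Maps, Volume II*. Birkhäuser.

Athreya, K. B. and Hwang, C.-R. (2010). Gibbs measures asymptotics. *Sankhya A*, 72.

Berenfeld, C., Rosa, P. and Rousseau, J. (2022). Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717.

Bhattacharya, A., Pati, D. and Plummer, S. (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Bras, P. (2022). Convergence rates of Gibbs measures with degenerate minimum. *Bernoulli*, 28.

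Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000). Nature log-analytique du volume des sous-analytiques. *Illinois Journal of Mathematics*, 44.

Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proceedings of the National Academy of Sciences*, 75.

Hwang, C.-R. (1980). Laplace's method revisited: weak convergence of probability measures. *The Annals of Probability*, 8.

Katz, N. H. and Rogers, K. M. (2018). On the polynomial Wolff axioms. *Geometric and Functional Analysis*, 28.

Larsson, M. (2026). Langevin dynamics along the zero set of real-analytic potentials. arXiv:2608.09840.

Le Minh, T., Arbel, J., Forbes, F. and Nguyen, H. D. (2026). A variational framework for modal estimation. arXiv:2602.17956.

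Le Minh, T., Arbel, J., Möllenhoff, T., Khan, M. E. and Forbes, F. (2025). Natural variational annealing for multimodal optimization. arXiv:2501.04667.

Li, J. Q. and Barron, A. R. (1999). Mixture density estimation. *Advances in Neural Information Processing Systems*, 12.

Lu, Y., Stuart, A. and Weber, H. (2017). Gaussian approximations for probability measures on $\mathbb R^d$. *SIAM/ASA Journal on Uncertainty Quantification*, 5.

van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Wei, S. and Lau, E. (2023). Variational Bayesian neural networks via resolution of singularities. arXiv:2302.06035.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific Journal of Mathematics*, 159.

# Appendices

## A Preliminaries

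**Notation.** The letters $c,C$ denote positive constants that may change from line to line, and $|A|$ is the operator norm. The temperature is always small. Limits may be taken along any sequence $\omega_n\to0$, with the other parameters depending on $n$.

**Known results.** We use the following facts.

**(F1)** *Semialgebraic geometry* (Bochnak et al., 1998; van den Dries, 1998).

- Sets defined by first-order formulas from semialgebraic sets are semialgebraic, and every semialgebraic family of non-empty sets has a semialgebraic selection.
- A semialgebraic function of $t>0$ either vanishes near $0$ or is equivalent to $at^r$ as $t\to0$, with $a\neq0$ and $r\in\mathbb Q$.
- A semialgebraic map on $\mathbb R^d$ does not increase dimension, and is $C^1$ outside a closed semialgebraic set of dimension less than $d$.
- The sets of a semialgebraic family have a uniformly bounded number of connected components.
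- A polynomial has finitely many critical values.

**(F2)** (Comte et al., 2000). The volume of a semialgebraic family of bounded sets $(S_t)_{t>0}$ is a polynomial in globally subanalytic functions of $t$ and their logarithms. Hence it vanishes near $0$ or is equivalent to $at^r\log^m(1/t)$, for some $a>0$, $r\in\mathbb Q$ and integer $m\ge0$.

**(F3)** (Wongkew, 1993). Within a ball of radius $\varrho$, the $r$-neighborhood of the zero set of a non-zero polynomial has volume at most $Cr(\varrho+r)^{d-1}$. The constant depends only on $d$ and the degree.

**(F4)** *Equivalence of norms on polynomials of bounded degree.* Let $P$ be a model. If $E^P(x,A)\le t$, then all coefficients of the non-negative polynomial $z\mapsto P(x+Az)$ are at most $Ct$ in absolute value. Conversely, if $P(x+Az)\le t$ for $|z|\le1$, then $E^P(x,A)\le Ct$.

**(F5)** (Carbery and Wright, 2001). A non-zero polynomial $J$ of degree at most $d$ satisfies $\mathbb P\big(|J(G)|\le\epsilon\|J(G)\|_{L^2}\big)\le C_d\,\epsilon^{1/d}$. If $J(0)=1$, then $\|J(G)\|_{L^2}\ge c_d$, and therefore $\mathbb E|J(G)|^{-\beta}\le C_d$ for $\beta=1/(2d)$.

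**Two inequalities.** Let $q=\sum_jp_jq_j$ be a mixture of Gaussian mixtures. Then $\mathcal H(q)=\sum_jp_j\mathcal H(q_j)+\mathrm{MI}$, where $\mathrm{MI}\in[0,-\sum_jp_j\log p_j]$ is the mutual information between the label and the sample. Writing $W=W^f_\omega$ and $\bar p_j=W(q_j)/\sum_lW(q_l)$, we obtain

$$W(q)=e^{\mathrm{MI}}\prod_jW(q_j)^{p_j}\le e^{-\mathrm{KL}(p\|\bar p)}\sum_jW(q_j)\le\sum_jW(q_j).\tag{A.1}$$

In particular, $Z_k^f\le kZ_1^f$. Next, since $W^f_{2\omega}(q)\le Z^f(2\omega)$,

$$W_\omega^f(q)\le Z^f(2\omega)\exp\big(-\mathbb E_q[f]/(2\omega)\big).\tag{A.2}$$

Finally, a model vanishes to second order at $0$. Testing with $\mathcal N(0,\omega\,\mathrm{Id})$ therefore gives $Z_1^{P_i}(\omega)\ge c\,\omega^{d/2}$.

*Proof of Proposition 2.2.* Fix $\epsilon\in(0,1)$. On small balls, $(1-\epsilon)P_i\le f(\xi_i^*+\cdot)\le(1+\epsilon)P_i$. Outside these balls $f\ge c$, so this region contributes at most $e^{-c(1/\omega-1)}Z^f(1)$ to $Z^f(\omega)$. The same holds for each $P_i$. By (4), and since $\epsilon$ is arbitrary, the integral of $e^{-f/\omega}$ over any small ball around $\xi_i^*$ is equivalent to $Z^{P_i}(\omega)$. The limits $\tilde c_i$ exist by (4). ∎

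## B Reduction to the polynomial models

We say that $\mathcal N_{x,A}$ is *attached to mode $i$* if $|x-\xi_i^*|+|A|\le\omega^{1/(3N)}$. A mixture is attached to mode $i$ if all its components are. The estimates of this section are uniform in the number of components.

**Lemma B.1.** *(a) If no component of $q$ is attached to a mode, then $W_\omega^f(q)\le Ce^{-1/(2\sqrt\omega)}$.*

*(b) There are temperatures $\omega_-\le\omega\le\omega_+$, with $\omega_\pm\sim\omega$, with the following property. If $q$ is attached to mode $i$ and $\bar q$ is its translate by $-\xi_i^*$, then*

$$(1-o(1))\,W^{P_i}_{\omega_-}(\bar q)\le W_\omega^f(q)\le(1+o(1))\,W^{P_i}_{\omega_+}(\bar q).$$

*Proof.* (a) Suppose that $\mathbb Ef(x+AG)\le\sqrt\omega$. We have $f(\xi)\ge c\min(1,\min_i|\xi-\xi_i^*|^N)$. By Markov's inequality, some ball $B(\xi_i^*,r)$ with $r=C\omega^{1/(2N)}$ has probability at least $1/(2I)$ under $\mathcal N_{x,A}$.

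The projection of $\mathcal N_{x,A}$ on its longest axis has density at most $1/|A|$, so $|A|\le4Ir$. Choosing $r_0$ with $\mathbb P(|G|>r_0)<1/(2I)$, we also get $|x-\xi_i^*|\le r+r_0|A|$. Hence $\mathcal N_{x,A}$ is attached. A mixture of unattached Gaussians therefore has $\mathbb E_q[f]>\sqrt\omega$, and (A.2) applies.

(b) For $|y|\le\omega^{1/(4N)}$, (2) gives $|f(\xi_i^*+y)-P_i(y)|\le\epsilon_\omega P_i(y)$, with $\epsilon_\omega\to0$. The complement of this ball has $\bar q$-probability at most $C\exp(-c\,\omega^{-1/(6N)})$. The growth assumption bounds $\mathbb E_q[f^2]$ and $\mathbb E_{\bar q}[P_i^2]$ uniformly. By the Cauchy–Schwarz inequality,

$$\big|\mathbb E_q[f]-\mathbb E_{\bar q}[P_i]\big|\le\epsilon_\omega\mathbb E_{\bar q}[P_i]+o(\omega).$$

Take $\omega_\pm=\omega/(1\mp\epsilon_\omega)$. ∎

**Lemma B.2.** *Let $k_1,\dots,k_I\ge0$ be integers, not all zero. There is a mixture $q$, with at most $k_i$ components attached to mode $i$ and no other component, such that*

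$$W^f_\omega(q)\ge(1-o(1))\sum_iZ^{P_i}_{k_i}(\omega_-).$$

*Proof.* For each $i$ with $k_i\ge1$, take a mixture that attains $Z_{k_i}^{P_i}(\omega_-)\ge c\,\omega^{d/2}$ up to a factor $1-\omega$. Remove its unattached components and renormalize. By (A.1) and Lemma B.1(a) applied to $P_i$, this loses at most a factor $1-o(1)$. Translate the result to $\xi_i^*$ and call it $q_i$. Lemma B.1(b) gives $W^f_\omega(q_i)\ge(1-o(1))Z_{k_i}^{P_i}(\omega_-)$.

Let $q=\sum_ip_iq_i$ with $p_i\propto W_\omega^f(q_i)$. The mode nearest to a sample identifies its label with probability $1-o(1)$. By Fano's inequality, $\mathrm{MI}=-\sum_ip_i\log p_i-o(1)$. The identity in (A.1) then gives $W_\omega^f(q)\sim\sum_iW_\omega^f(q_i)$. ∎

Conversely, write any mixture as $q_\omega=\sum_{i=0}^Ip_iq_i$. For $i\ge1$, $q_i$ gathers the $k_i$ components attached to mode $i$, and $q_0$ gathers the others. For an empty group we set $p_i=W^f_\omega(q_i)=0$.

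**Lemma B.3.** *Let $M_\omega\ge c\,\omega^{d/2}$. Suppose that $\limsup Z_{k_i}^{P_i}(\omega_+)/M_\omega\le w_i<\infty$ for $1\le i\le I$, and put $w=\sum_iw_i$. Then $\limsup W_\omega^f(q_\omega)/M_\omega\le w$. If moreover $\liminf W_\omega^f(q_\omega)/M_\omega\ge w>0$, then*

$$\frac{W_\omega^f(q_i)}{M_\omega}\to w_i,\qquad p_i\to\frac{w_i}w,\qquad q_\omega\rightharpoonup\sum_i\frac{w_i}{w}\,\delta_{\xi_i^*}.$$

*Proof.* Set $w_0=0$. Lemma B.1 gives $W_\omega^f(q_i)/M_\omega\le w_i+o(1)$ for $0\le i\le I$. By (A.1),

$$\frac{W_\omega^f(q_\omega)}{M_\omega}\le e^{-\mathrm{KL}(p\|\bar p)}\sum_{i=0}^I\frac{W^f_\omega(q_i)}{M_\omega}\le w+o(1).$$

If the left side tends to $w>0$, then each summand tends to $w_i$ and $\mathrm{KL}(p\|\bar p)\to0$. Pinsker's inequality gives $p_i\to w_i/w$. Finally, mixtures attached to mode $i$ converge weakly to $\delta_{\xi_i^*}$. ∎

## C Fixed number of components

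*Proof of Proposition 3.1.* We drop the index $i$ and the superscript $P$.

**Step 1: one Gaussian.** Let $\varrho=|x|+|A|$. We have $|x+AG|\ge\varrho/4$ with probability at least $1/2$. This follows from the symmetry of $G$ if $|x|\ge|A|$, and from projecting on the longest axis otherwise. By (2),

$$E(x,A)\ge c\min(\varrho^N,\varrho^2).\tag{C.1}$$

So $V$ is well defined and $0<V(t)\le C\max(t^{d/N},t^{d/2})$. Since $E$ is a polynomial, $V$ is semialgebraic. Hence $V(t)\sim vt^\gamma$ with $\gamma>0$ rational, and $V(t)\le Ct^\gamma(1+t)^{d/2}$ for all $t>0$.

Writing $u=E(x,A)/\omega$ and $\Delta=|\det A|/\omega^\gamma$, we get

$$\omega^{-\gamma}W_\omega(\mathcal N_{x,A})=(2\pi e)^{d/2}\Delta e^{-u},\qquad\Delta\le Cu^\gamma(1+u)^{d/2}.\tag{C.2}$$

Thus $Z_1(\omega)=(2\pi e)^{d/2}\sup_uV(u\omega)e^{-u}$. The convergence $\omega^{-\gamma}V(u\omega)e^{-u}\to vu^\gamma e^{-u}$ is uniform in $u>0$, which gives the formula for $a(1)$.

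Define $a(k)=\limsup\omega^{-\gamma}Z_k(\omega)$. It lies in $[a(1),ka(1)]$ by (A.1). It remains to show that it is a limit.

**Step 2: the value of a mixture is a continuous function of algebraic data.** For an invertible affine map $Sz=y+Bz$, put $\|S\|=|y|+|B|+|B^{-1}|$. Let $L_S$ be the density of $\mathcal N_{y,B}$ with respect to the law of $G$. Add a point $\infty$ to the affine group, reached when $\|S\|\to\infty$, and set $L_\infty=0$. The resulting compact space embeds semialgebraically in a Euclidean space through

$$S\mapsto\frac{(1,y,B)}{1+\|S\|^2},\qquad\infty\mapsto0.$$

The map $S\mapsto L_S(G)$ is continuous in probability on this space. At $\infty$, this holds because, with $\Sigma=BB^T$,

$$\mathbb E\sqrt{L_S(G)}=\frac{(\det\Sigma)^{1/4}}{\det\big((\mathrm{Id}+\Sigma)/2\big)^{1/2}}\exp\Big(-\frac14y^T(\mathrm{Id}+\Sigma)^{-1}y\Big)\xrightarrow[\|S\|\to\infty]{}0.$$

Let $q=\sum_j\pi_j\mathcal N_{x_j,A_j}$. Set $T_jz=x_j+A_jz$ and $S_{jl}=T_j^{-1}T_l$. We call $(\pi_j,u_j,\Delta_j,S_{jl})_{j,l}$ the *data* of $q$ at temperature $\omega$. Changing variables by $T_j$ in the $j$-th term of the entropy gives

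$$\log\frac{W_\omega(q)}{\omega^\gamma}=\frac d2\log(2\pi e)+\sum_j\pi_j(\log\Delta_j-u_j)-\sum_j\pi_j\,\mathbb E\log\sum_l\pi_lL_{S_{jl}}(G).\tag{C.3}$$

The last term, with its sign, is the mutual information and lies in $[0,\log k]$. The $j$-th inner sum is at least $\pi_j$ and has mean at most $1$. Its logarithm is therefore bounded in $L^2$ while $\pi_j$ stays away from $0$. So the right side of (C.3) is a function of the data alone, and it is continuous wherever all $\pi_j$ and $\Delta_j$ are positive.

**Step 3: compactness.** Take $\omega_n\to0$ and $q_n\in\mathcal Q_k$ with $\omega_n^{-\gamma}W_{\omega_n}(q_n)\to a(k)$. Along a subsequence, the number of components is constant and the weights converge.

Write $q_n=(1-\epsilon_n)q_n'+\epsilon_nq_n''$, where $q''_n$ gathers the components whose weights vanish. Both $W_{\omega_n}(q_n')$ and $W_{\omega_n}(q_n'')$ are $O(\omega_n^\gamma)$, and $\epsilon_n\to0$. The identity in (A.1) gives $\liminf\omega_n^{-\gamma}W_{\omega_n}(q_n')\ge a(k)$. Replacing $q_n$ by $q_n'$, we may assume that all limit weights are positive.

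By (C.2), each $\log\Delta_j-u_j$ is bounded above. Since (C.3) converges, each is also bounded below. By (C.2) again, $u_j$ is bounded and $\Delta_j$ stays in a compact subset of $(0,\infty)$. Along a further subsequence, the data converge to a point $\theta$ at which the right side of (C.3) is continuous and equals $\log a(k)$.

**Step 4: from one sequence to all temperatures.** Let $\tau(\omega)$ be the distance from $\theta$ to the set of data, at temperature $\omega$, of mixtures with the same number of components. Since $\gamma$ is rational, $\tau$ is semialgebraic. It tends to $0$ along $(\omega_n)$, so by (F1) it tends to $0$ as $\omega\to0$. By Step 2, $\liminf\omega^{-\gamma}Z_k(\omega)\ge a(k)$. ∎

*Proof of Theorem 3.2(i).* Proposition 3.1 and Lemma B.2 give $\liminf\omega^{-\gamma}Z_K^f\ge a_K^*$. Along a subsequence of any given sequence, the numbers $k_i$ of components of $q_\omega$ attached to each mode are constant.

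Apply Lemma B.3 with $M_\omega=\omega^\gamma$ and $w_i=\bar a_i(k_i)$, so that $w\le a_K^*$. Its first part forces $w=a_K^*$ and $\omega^{-\gamma}Z_K^f\to a_K^*$. Its second part gives (5).

Conversely, for a solution $(k_i)$ of (P2), the mixture of Lemma B.2 is asymptotically optimal, and Lemma B.3 identifies its limit. ∎

**Lemma C.1.** *If a model $P$ satisfies $Z_k^P\sim Z^P$ for some fixed $k$, then $\nabla^2P(0)$ is positive definite.*

*Proof.* Take the sequence $q_n$ of Step 3. By (3) and Pinsker's inequality, $q_n-g^P_{\omega_n}\to0$ in $L^1$. We pull both measures back by $T_1$.

By (F4), the polynomials $Q_n=P\circ T_1/\omega_n$ converge along a subsequence to a polynomial $Q$. The pulled-back Gibbs density $|\det A_1|e^{-Q_n}/Z^P(\omega_n)$ then converges to a positive multiple of $e^{-Q}$. By Step 2, the pulled-back density of $q_n$ converges locally in measure to a non-zero finite positive combination of Gaussian densities.

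These two limits coincide, so $c|z|^2-C\le Q(z)\le C|z|^2+C$. Thus $Q$ is quadratic, with positive definite Hessian. For large $n$, $Q_n$ has a non-degenerate local minimum at a point $z_n$, with $(z_n)$ bounded. Then $P(T_1z_n)=O(\omega_n)$ is a critical value of $P$, so it is eventually $0$. Hence $T_1z_n=0$, and this minimum is non-degenerate. ∎

*Proof of Corollary 3.3.* Suppose that all modes are non-degenerate, and take $P_i(x)=x^TH_ix/2$. Then $g^{P_i}_\omega$ is Gaussian, so $\gamma_i=d/2$ and $a_i(k)=b_i$ for all $k\ge1$. Hence $Z_K^f\sim Z^f$ if and only if $K\ge I$.

If $K\le I$, the solutions of (P2) give one component to each of $K$ modes with the largest $b_i$. Lemma B.3 gives the limit weights. With Lemma B.1(b), it also gives $\mathrm{KL}\big(q_i\|\mathcal N(\xi_i^*,\omega_+H_i^{-1})\big)\to0$ for these modes. The formula for the divergence between two Gaussians yields the rest of (b).

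It remains to show that $Z_K^f\sim Z^f$ forces non-degeneracy. Choose $i$ with $\tilde c_i>0$. The ratio $Z_K^{P_i}/Z^{P_i}\le1$ converges, by Proposition 3.1 and (4). Its limit must be $1$, by Lemma B.3 with $M_\omega=Z^f(\omega)$. By Lemma C.1, mode $i$ is non-degenerate, so $Z^f=O(\omega^{d/2})$. A degenerate mode $j$ would have $\omega^{-d/2}Z^{P_j}\to\infty$, by the substitution $x=\sqrt\omega\,y$ and Fatou's lemma. So there is no such mode. ∎

## D Smoothing the Gibbs measure with adapted Gaussians

In this section we fix a model $P$ of degree $D$. We write $F=P/\omega$, $g=g_\omega^P$ and $Z=Z^P(\omega)$, and drop the superscript $P$.

**Proposition D.1.** *Fix $R\ge1$. If $s>0$ and $K$ depend on $\omega$ in such a way that $Ks/Z\to\infty$, then*

$$\liminf Z_K/Z\ \ge\ \liminf g\big(U(R\omega,s)\big).$$

*Proof.* Let $U=U(R\omega,s)$ and $p=g(U)$. We may assume that $\liminf p>0$. The constants below depend only on $P$, $R$ and $\liminf p$. We will use the bounds $g\le1/Z$ and $\mathrm{vol}\{F\le C\}\le e^CZ$. By (F4), the latter implies $\mathrm{vol}(U)\le CZ$.

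**Step 1: a family of maps with bounded multiplicity.** Select $A(x)$, semialgebraic in $(x,\omega,s)$, such that $E(x,A(x))\le R\omega$ and $|\det A(x)|\ge s$ on $U$, and $A=0$ outside $U$. The field $A$ is bounded by (C.1).

Let $\Gamma$ be the set of points near which $x\mapsto A(x)$ is not $C^1$. It is compact, has dimension less than $d$, and contains $\partial U$. Put $\chi_0=1$, and $\chi_\eta(x)=\min(1,\mathrm{dist}(x,\Gamma)/\eta)$ for $\eta>0$. For $z\in\mathbb R^d$, define

$$\Phi_{\eta,z}(x)=x+\chi_\eta(x)A(x)z.$$

Where $\chi_\eta A$ is $C^1$, the Jacobian determinant $J_\eta(x,z)$ of this map is a polynomial in $z$ of degree at most $d$, and $J_\eta(x,0)=1$.

Let $n(y)$ be the number of preimages of $y$ at which $J_\eta(\cdot,z)$ is defined and non-zero. These preimages are isolated in their fiber. By (F1), $n\le M$, with $M$ independent of $(\omega,s,\eta,z,y)$. For $\psi\ge0$, the area formula reads

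$$\int\psi(\Phi_{\eta,z}(x))\,|J_\eta(x,z)|\,dx=\int\psi(y)\,n(y)\,dy.\tag{D.1}$$

If $\eta>0$, then $\chi_\eta A$ is continuous and bounded, so $\Phi_{\eta,z}$ is onto by Brouwer's fixed point theorem. The images of its non-smooth set and of its critical set are null, by (F1) and Sard's theorem. Hence $n\ge1$ almost everywhere when $\eta>0$.

**Step 2: small displacements almost preserve $g$.** Let $|z|\le1$ and $\eta>0$, and write $\Phi=\Phi_{\eta,z}$. By (F4), $\Phi(U)\subset\{F\le C\}$. So (D.1) gives $\int_U|J_\eta(x,z)|\,dx\le CZ$. Equivalence of norms on polynomials in $z$ gives

$$|J_\eta(x,z)-1|\le C|z|\int_{|z'|\le1}|J_\eta(x,z')|\,dz'.$$

Integrating over $U$ yields $\int_U|J_\eta(x,z)-1|\,dx\le C|z|Z$.

By (F4), we also have $|g\circ\Phi-g|\le C|z|/Z$ on $U$. Since $\Phi$ is the identity outside $U$,

$$\int\big|\,g(\Phi(x))\,|J_\eta(x,z)|-g(x)\big|\,dx\le C|z|.$$

Using $n\ge1$ in (D.1), we obtain, for every Borel set $B$,

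$$g(B)\le\int_{\Phi^{-1}(B)}g(\Phi(x))\,|J_\eta(x,z)|\,dx\le g(\Phi^{-1}(B))+C|z|.$$

Apply this to the complement of $B$ and let $\eta\to0$. The maps $\Phi_{\eta,z}$ and $\Phi_{0,z}$ agree outside the $\eta$-neighborhood of $\Gamma$, whose measure tends to $0$. Hence $g(\Phi_{0,z}^{-1}(B))\le g(B)+C|z|$. This bound is trivially true for $|z|>1$ as well.

Fix $\delta\in(0,1)$. Let $X$ have law $g(\cdot\mid U)$ and be independent of $G$. Let $\rho$ be the density of $Y=X+\delta A(X)G$. Averaging the last bound over $z=\delta G$ gives

$$p\,\rho(B)\le g(B)+C\delta\qquad\text{for all Borel sets }B.\tag{D.2}$$

**Step 3: a moment bound.** For almost every $z$, $J_0(x,\delta z)\ne0$ for almost every $x$. For such $z$, the variable $\Phi_{0,\delta z}(X)$ has a density $\rho_z$ with

$$\rho_z(y)\le\frac CZ\sum_x|J_0(x,\delta z)|^{-1}.$$

The sum runs over the regular preimages $x\in U$ of $y$, of which there are at most $M$. With $\beta=1/(2d)$, the area formula gives

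$$\int\rho_z^{1+\beta}\le CZ^{-1-\beta}\int_U|J_0(x,\delta z)|^{-\beta}\,dx.$$

Since $\rho=\mathbb E[\rho_G]$, Jensen's inequality and (F5) yield

$$\mathbb E\big[(Z\rho(Y))^\beta\big]=Z^\beta\int\rho^{1+\beta}\le C\,\frac{\mathrm{vol}(U)}{Z}\le C.\tag{D.3}$$

Let $\Theta=p\rho(Y)/g(Y)$. We have $\log_+\Theta\le\log_+(Z\rho(Y))+F(Y)$, and $F(Y)\le C(1+|G|)^D$ by (F4). By (D.3), $\log_+\Theta$ is therefore bounded in $L^2$, uniformly in $\omega$ and $\delta$.

Applying (D.2) to $B=\{p\rho>(1+\sqrt\delta)g\}$ gives $\mathbb P(\Theta>1+\sqrt\delta)\le C\sqrt\delta$. By the Cauchy–Schwarz inequality,

$$\mathbb E\log_+\Theta\le C\delta^{1/4}.\tag{D.4}$$

**Step 4: sampling the components.** Let $X_1=X,X_2,\dots,X_K$ be independent copies of $X$, independent of $G$. Set $q=K^{-1}\sum_j\mathcal N_{X_j,\delta A(X_j)}$. Each component has density at most $1/(\delta^ds)$.

By symmetry, $\mathbb E\,\mathrm{KL}(q\|g)=\mathbb E\log(q(Y)/g(Y))$. We apply Jensen's inequality in $X_2,\dots,X_K$, and then $\log(a+b)\le\log_+a+\log(1+b)$:

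$$\mathbb E\,\mathrm{KL}(q\|g)\le\mathbb E\log\frac{\rho(Y)+1/(K\delta^ds)}{g(Y)}\le-\log p+\mathbb E\log_+\Theta+\mathbb E\log\Big(1+\frac{Z\,e^{C(1+|G|)^D}}{K\delta^ds}\Big).$$

For fixed $\delta$, the last term tends to $0$ by dominated convergence. The left side is at least $\log(Z/Z_K)$. We conclude by using (D.4) and letting $\delta\to0$. ∎

## E The sharp number of components

**Lemma E.1.** *For each model $P$, there is $C_0\ge1$ such that, for all $t\in(0,1]$ and $s>0$,*

$$\mathrm{vol}\big(\{P\le t\}\setminus U(C_0t,s)\big)\le C_0\,s\,t^{-\kappa_*}.$$

*Proof.* Put $\Omega=\{P\le t\}$, $\mathcal B=\Omega\setminus U(C_0t,s)$, $r=t^{1/4}$ and $\sigma=s^{1/d}$. The constants $C$ below do not depend on $C_0$, which we take large.

By (2), $\Omega\subset B(0,Ct^{1/N})$. If $B(x,\sigma)\subset\Omega$, then $x\in U(C_0t,s)$ by (F4). So $\mathcal B$ lies within distance $\sigma$ of $\{P=t\}$.

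If $\sigma\ge r$, then (F3) gives

$$\mathrm{vol}(\mathcal B)\le C\sigma(t^{1/N}+\sigma)^{d-1}\le Cs\,(t^{1/N}/r+1)^{d-1}\le Cs\,t^{-\kappa_*}.$$

Now let $\sigma<r$, and take a maximal $r$-separated subset of $\mathcal B$. The balls of radius $r/2$ around its points are disjoint and lie within $2r$ of $\{P=t\}$. By (F3), there are at most $C(t^{1/N}/r+1)^{d-1}\le Ct^{-\kappa_*}$ points. The balls of radius $r$ cover $\mathcal B$, so it suffices to prove

$$\mathrm{vol}\big(\Omega\cap B(x,r)\big)\le Cs\qquad\text{for all }x\in\mathcal B.\tag{E.1}$$

Let $Q(h)=P(x+rh)/t$, with homogeneous parts $Q_0,Q_1,\dots$. We have $0\le Q_0\le1$. For $j\ge4$, the coefficients of $Q_j$ are bounded, because $r^j\le t$ and $x$ lies in a fixed ball. Thus $|Q-Q_1-Q_2-Q_3|\le C$ for $|h|\le2$.

For $|h|\le1$ and $\tau\in\{1/2,2\}$, the inequalities $Q(\pm\tau h)\ge0$ give

$$|\tau^{-1}Q_1(h)+\tau Q_3(h)|\le Q_2(h)+C.$$

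Adding the two cases gives $|Q_1+Q_3|\le\frac45Q_2+C$. Therefore, on the unit ball,

$$Q_2\ge-C\qquad\text{and}\qquad\tfrac15Q_2-C\le Q\le\tfrac95Q_2+C.\tag{E.2}$$

Choose a constant $C_1$ with $Q_2(h)+C_1|h|^2\ge|h|^2$. The ellipsoid $\mathcal E=\{Q_2+C_1|h|^2\le1\}$ lies in the unit ball, and $Q\le C$ on it. Let $A$ be a matrix that maps the unit ball onto $r\mathcal E$. Then $E(x,A)\le C_0t$ by (F4). Since $x\in\mathcal B$, we must have $|\det A|<s$.

The lower bound on $Q$ in (E.2) gives $\{|h|\le1,\ Q\le1\}\subset C\mathcal E$. So the volume in (E.1) is at most $C|\det A|\le Cs$. ∎

*Proof of Theorem 3.2(ii).* Fix a model and use the notation of Appendix D. Let

$$K'=\lfloor K/I\rfloor,\qquad\epsilon=(K'\omega^{\kappa_*})^{-1/2}\to0,\qquad s=\epsilon Z\omega^{\kappa_*}.$$

Then $K's/Z\to\infty$. By (4), $g(F>R)\le e^{-R/2}Z(2\omega)/Z(\omega)\le Ce^{-R/2}$. For fixed $R\ge1$, Lemma E.1 with $t=R\omega$ and the bound $g\le1/Z$ give

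$$g\big(U(C_0R\omega,s)\big)\ge1-Ce^{-R/2}-C_0\epsilon.$$

Apply Proposition D.1 and let $R\to\infty$. This gives $Z_{K'}^{P_i}\sim Z^{P_i}$ for every $i$. The same holds at the temperature $\omega_-\sim\omega$.

By Lemma B.2, (4) and Proposition 2.2, $Z_K^f\sim Z^f$. So $\mathrm{KL}(q_\omega\|g_\omega)\to0$, and Pinsker's inequality gives $q_\omega\rightharpoonup g_0$. ∎

*Proof of Theorem 3.2(iii).* Write $x=(x',x_d)$, take $\Lambda=1/\epsilon$, and set

$$P_1(x)=(x_d-|x'|^2)^2+|x'|^N,\qquad P_2(x)=\Lambda^2x_d^2+|x'|^N.$$

Both satisfy the lower bound in (2). For $P_1$, this follows from $|x'|\le P_1^{1/N}$ and $|x_d|\le P_1^{1/2}+P_1^{2/N}$.

Choose $\xi_1^*\ne\xi_2^*$, put $f_i=P_i(\cdot-\xi_i^*)$, and let $f=f_1f_2/(f_1+f_2)$. This function is analytic and lies between $\frac12\min(f_1,f_2)$ and $\min(f_1,f_2)$. It satisfies Assumption 2.1, with models $P_1$ and $P_2$.

Let $\lambda=\frac12+\frac{d-1}N$. The shear $x_d\mapsto x_d-|x'|^2$ preserves volume, so $Z^{P_1}=\Lambda Z^{P_2}$. Hence $\tilde c_1=\Lambda/(\Lambda+1)\ge1-\epsilon$. A linear rescaling gives

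$$Z_K^{P_2}(\omega)=\omega^\lambda Z_K^{P_2}(1)\ge c\,\omega^\lambda\qquad\text{for all }K\ge1.\tag{E.3}$$

Next, suppose that $E^{P_1}(x,A)\le t$. Let $A'$ consist of the first $d-1$ rows of $A$, and let $a^T$ be its last row. The quadratic polynomial $z\mapsto x_d+a^Tz-|x'+A'z|^2$ has Gaussian $L^2$ norm at most $\sqrt t$, so its coefficients are $O(\sqrt t)$. Thus

$$|A'|\le Ct^{1/4},\qquad|a-2A'^Tx'|\le Ct^{1/2}.$$

Subtracting $2x'^TA'$ from the last row of $A$ does not change the determinant. Hence $|\det A|\le Ct^{1/2+(d-1)/4}=Ct^{\lambda+\kappa_*}$. For small $t$, the choice $x=0$, $A=c\,\mathrm{diag}(t^{1/4},\dots,t^{1/4},t^{1/2})$ attains this order. So $\gamma_1=\lambda+\kappa_*$.

If $K\omega^{\kappa_*}\to0$, then $Z_K^{P_1}(\omega_+)\le KZ_1^{P_1}(\omega_+)=o(\omega^\lambda)$. Lemma B.2 with $(k_1,k_2)=(0,K)$ and (E.3) give $Z_K^f(\omega)\ge(1-o(1))Z_K^{P_2}(\omega)$. Lemma B.3 then applies with $M_\omega=Z_K^{P_2}(\omega)$ and $(w_1,w_2)=(0,1)$. It gives $q_\omega\rightharpoonup\delta_{\xi_2^*}$. ∎

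## F Limit weights in the intermediate regime

We first prove a converse to Proposition D.1, in the same notation.

**Lemma F.1.** *If $Ks/Z\to0$, then $\limsup Z_K/Z\le\lim_{R\to\infty}\limsup g\big(U(R\omega,s)\big)$.*

*Proof.* Fix $R_0\ge1$ and $\epsilon\in(0,1/2)$. We split the components $\mathcal N_{x,A}$ of $q\in\mathcal Q_K$ into three groups, and bound the value of $W$ on each.

The first group consists of the components with $E(x,A)>R_0\omega$. Its value is at most $Ce^{-R_0/2}Z$, by (A.2) and (4).

The second group consists of the remaining components with $|\det A|<s$. Its value is at most $CKs=o(Z)$, by (A.1).

Let $q'$ be the normalized mixture of all other components. Choose $r_0$ with $\mathbb P(|G|>r_0)\le\epsilon$. By (F4), there is $R$, depending only on $P$, $R_0$ and $r_0$, such that these components satisfy $E(x+Az,A)\le R\omega$ for $|z|\le r_0$. So $q'(U)\ge1-\epsilon$ for $U=U(R\omega,s)$. With $h_2$ the binary entropy, the data processing inequality gives

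$$\mathrm{KL}(q'\|g)\ge-h_2(\epsilon)-(1-\epsilon)\log g(U).$$

Summing the three values by (A.1), we get

$$Z_K/Z\le Ce^{-R_0/2}+e^{h_2(\epsilon)}g(U)^{1-\epsilon}+o(1).$$

Let $\omega\to0$, then $R_0\to\infty$ and $\epsilon\to0$. ∎

*Proof of Theorem 4.1.* We first show that the lower limit in the definition of $\phi_i(\kappa'')$ is a limit when $\kappa''$ is rational. For $U=U^{P_i}(R\omega,\omega^{\lambda_i+\kappa''})$, we have

$$g_\omega^{P_i}(U)=\int_0^\infty e^{-u}\,\frac{\mathrm{vol}(U\cap\{P_i\le u\omega\})}{Z^{P_i}(\omega)}\,du.$$

The ratio is at most $e^{CR}$ by (F4). For each $u$, it therefore converges by (F2) and (4). Dominated convergence proves the claim.

Take rationals $0<\kappa'<\kappa<\kappa''$. By (4),

$$K\omega^{\lambda_i+\kappa'}/Z^{P_i}\to\infty,\qquad K\omega^{\lambda_i+\kappa''}/Z^{P_i}\to0.$$

Proposition D.1 and Lemma F.1 give

$$\phi_i(\kappa')\le\liminf\frac{Z_K^{P_i}}{Z^{P_i}}\le\limsup\frac{Z_K^{P_i}}{Z^{P_i}}\le\phi_i(\kappa'').$$

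By continuity of $\phi_i$ at $\kappa$, the ratio tends to $\phi_i(\kappa)$. This remains true if $K$ is replaced by $\lfloor K/I\rfloor$, and $\omega$ by $\omega_\pm$.

Lemma B.2 now gives $\liminf Z_K^f/Z^f\ge\phi(\kappa)$. Apply Lemma B.3 with $M_\omega=Z^f(\omega)$ and $w_i=\tilde c_i\phi_i(\kappa)$, which is allowed because $k_i\le K$. It gives $W_\omega^f(q_\omega)/Z^f(\omega)\to\phi(\kappa)$, and the stated weak limit when $\phi(\kappa)>0$. The limit of the divergence follows from (3). ∎
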